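# Rational Learning in a Changing World: The Long-Run Size of the Information-Access Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Mens and Denrell (2011) argued that rational learners come to favor an action whose payoff they always observe over one whose payoff they observe only by choosing it. They conjectured that a changing environment would weaken this bias and might remove it. We determine the long-run bias when the two qualities follow independent random walks with mean-zero steps. The prior, step, and noise distributions may be any with finite moments of all orders. For every discount factor below one and every fixed switching cost, the proportion of optimal learners who favor the always observed action converges to a limit strictly above one half. The limit depends only on the discount factor and the ratio of the step variances. For myopic learners and equal variances it is exactly $1/\sqrt3$, and the expected number of switches in $t$ periods is $t^{1/3+o(1)}$. We also treat static, drifting, and mean-reverting Gaussian environments with equal prior means and no switching cost. There, a majority favors the always observed action at every date after the first, and the majority is at most three quarters if the actions are statistically identical.

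*Keywords:* learning, sampling, hot stove effect, restless bandits, rational analysis

Sampling theories trace biased judgments to the information that people happen to see (Fiedler & Juslin, 2006). A leading example is the hot stove effect: People avoid alternatives that have disappointed them, so their unfavorable errors outlast their favorable ones (Denrell, 2005; Denrell & March, 2001). Le Mens and Denrell (2011) argued that this requires no naivety. Their decision maker chooses between an action $I$, whose payoff she always sees, and an action $S$, whose payoff she sees only when she selects it. Even if she is a payoff-maximizing Bayesian, she is more likely to end up believing that $I$ is superior.

That argument rests on permanent abandonment, as do the classical results on incomplete learning (Brezzi & Lai, 2000; Rothschild, 1974). Qualities are fixed, early observations are unlucky, and $S$ is never tried again. But colleagues, products, and restaurants change, and a rational person who knows this will eventually give $S$ another chance. Le Mens and Denrell conjectured that nonstationarity would tend to weaken the asymmetry and could eliminate it, and that switching costs would weaken it too. They left these questions open because the optimal policy is hard to compute (their Footnote 4). Their theorem also leaves open how large a bias rationality can explain.

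In this article we determine the long-run size of the bias when qualities follow random walks. It never vanishes, and it does not depend on the noise, the priors, the overall speed of change, or a fixed switching cost. Arbitrarily slow change can therefore create a substantial bias in a task that would otherwise produce none. A second theorem, for Gaussian environments, covers finite dates and mean reversion.

Several earlier results are related. Rustichini and Wolinsky (1995) and Keller and Rady (1999) showed that an optimally experimenting monopolist can track a changing demand curve poorly in the long run. Slivkins and Upfal (2008) obtained regret bounds for bandits with Brownian qualities, and Piray (2026) studied how volatility and noise affect exploration bonuses. Closest to our second theorem, Denrell (2024, Theorem 5) proved that most Gaussian Bayesian learners end up with an estimate below the prior mean. His model has one fixed quality, two stages, and a second sample whose size increases with the first estimate. To our knowledge, neither the limit obtained here nor an every-date result for optimal learners was known.

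We begin with a simple setting, then state the general results and discuss their implications. All proofs are in the Appendix.

## A Simple Setting

Let the two qualities start as independent standard normal variables. In each period, each takes an independent normal step with mean zero and variance $\sigma^2$. Payoffs equal qualities, with no noise. The decision maker cares only about her next payoff, and she breaks the initial tie by selecting $S$.

### The Optimal Policy

Her estimate of each action is its most recently observed payoff. She stays with $S$ while it pays more than $I$. After leaving $S$, she returns when the payoff of $I$ falls below the last payoff she received from $S$.

### Implications of the Optimal Policy

If $\sigma=0$, she knows both qualities after one period, and exactly half of all decision makers favor $I$. If $\sigma>0$, Theorem 1 shows that the proportion favoring $I$ converges to
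$$1/\sqrt3\approx57.7\%,$$
however small $\sigma$ is.

The intuition is as follows. While she selects $S$, she sees both qualities and notices when the ranking reverses. While she selects $I$, she misses improvements in $S$. A long absence also allows $S$ to deteriorate a great deal, so her return may bring a larger disappointment and a longer absence. Absences thus compound multiplicatively. In $t$ periods, the expected number of changes in the true ranking is of order $t^{1/2}$, but her expected number of switches is only $t^{1/3+o(1)}$.

### Summary

This decision maker receives no noisy observations and never abandons $S$ for good. Change alone produces the bias.

## General Results on Rational Learning When Qualities Change

### Model: Learning by Doing With Drifting Qualities

For $a\in\{S,I\}$ and $t\ge1$, qualities and payoffs satisfy
$$u^a_t=\rho u^a_{t-1}+\xi^a_t,\qquad R^a_t=u^a_t+\varepsilon^a_t,$$
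where $0<\rho\le1$. All the variables $u^a_0,\xi^a_t,\varepsilon^a_t$ are independent. For each action, the steps $\xi^a_t$ are identically distributed with mean zero and variance $\sigma_a^2$, and the noise terms are identically distributed with mean zero. The decision maker knows these distributions.

In period $t$ she selects $C_t\in\{S,I\}$. She observes $R^I_t$ in any case and $R^S_t$ only if $C_t=S$. Let $\mathcal F_t$ be her information after period $t$, including any private randomization. The true and estimated gaps are
$$\Delta_t=u^S_t-u^I_t,\qquad D_t=E[\Delta_t\mid\mathcal F_t].$$
She *favors $I$* if $D_t<0$.

Each switch between actions costs $\kappa\ge0$, and the discount factor is $\delta\in[0,1)$. A policy is *optimal* if, at every date, it almost surely maximizes the conditional expected discounted sum of remaining payoffs net of switching costs. The case $\delta=0$ is myopic choice.

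### The Optimal Policy

We do not use the index rule in Lemma 2 of Le Mens and Denrell (2011), because it need not be optimal when the quality of $I$ is uncertain. For example, take fixed qualities, no noise, $\kappa=0$, and $\delta>0$. Let $u^S$ be 0 or 1 and let $u^I$ be $\lambda-1$ or $\lambda+1$, each with equal probabilities, where $1/2<\lambda<1/(2-\delta)$. The Gittins index of $S$ is $1/(2-\delta)$, so the index rule starts with $S$. But the first observation of $I$ settles the ranking, so it is strictly better to start with $I$. Lizzeri, Shmaya, and Yariv (2024) found a related failure of index policies.

An approximate description will suffice. Let $Z$ be standard normal with distribution function $\Phi$, and write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Define $\gamma\ge0$ as the unique solution of the familiar reservation-value equation
$$(1-\delta)\gamma=\delta\,E(Z-\gamma)^+ .$$
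Lemma 3 shows that, with random-walk qualities, every optimal policy returns to $S$ roughly when its estimated deficit is at most $\gamma\sigma_S\sqrt n$. Here $n$ is the time since $S$ was last selected.

### Beliefs and Choices Under the Optimal Policy: A Universal Limit

Apply this rule exactly to two Brownian qualities with variances $\sigma_S^2$ and $\sigma_I^2$, starting from an observed gap of $-1$. The length of the first absence from $S$, and the gap found on returning, are
$$\tau=\inf\{s>0:1+\sigma_IW(s)=\gamma\sigma_S\sqrt s\},\qquad Y=\sigma_S\sqrt\tau\,(Z-\gamma),$$
where $W$ is a standard Brownian motion independent of $Z$. If $Y<0$, another absence begins. If $Y>0$, she stays with $S$ until the gap is zero. This takes time $Y^2H$, where $H$ is an independent passage time from 1 to 0 for Brownian motion with variance $\sigma_S^2+\sigma_I^2$. We call the whole sequence the *Brownian cycle*.

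Take independent copies $(\tau_k,Y_k,H_k)$, and put $M_k=(Y_k^-)^2$ and $Q_k=\tau_k+(Y_k^+)^2H_k$. The time spent away from $S$ and the total length of the cycle are
$$A=\sum_{k\ge1}M_1\cdots M_{k-1}\tau_k,\qquad B=\sum_{k\ge1}M_1\cdots M_{k-1}Q_k .$$
Both sums have finitely many nonzero terms. Lemma 4 shows that
$$E\big[\{(\gamma\sigma_S+\sigma_SZ)^+\}^{\alpha}\big]=E\big[(\gamma\sigma_S+i\sigma_IZ)^{\alpha}\big]\tag{1}$$
has a unique root $\alpha\in(0,1)$, where the complex power is the principal one. Define
$$p=\frac{E\big[A^{\alpha/2}-(A-\tau_1)^{\alpha/2}\big]}{E\big[B^{\alpha/2}-(B-Q_1)^{\alpha/2}\big]}.\tag{2}$$
By Brownian scaling, $\alpha$ and $p$ depend only on $\delta$ and $\sigma_S/\sigma_I$.

**Theorem 1.** *Suppose that $\rho=1$, that $\sigma_S,\sigma_I>0$, and that the initial qualities, steps, and noise terms have finite moments of all orders. Fix $\delta\in[0,1)$ and $\kappa\ge0$. Under every optimal policy, the following hold as $t\to\infty$.*

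*(i) The probabilities of favoring $I$ and of selecting $I$ both converge to $p$.*

*(ii) Only errors in favor of $I$ survive:*
$$P(D_t>0,\ \Delta_t<0)\to0,\qquad P(D_t<0,\ \Delta_t>0)\to p-\tfrac12 .$$

*(iii) The limit is continuous in $\delta$ and satisfies $\frac12<p\le\frac1{2\Phi(\gamma)}$.*

*(iv) The expected number of switches in the first $t$ periods is $t^{\alpha/2+o(1)}$.*

*(v) If $\delta=0$ and $\sigma_S=\sigma_I$, then $p=1/\sqrt3$ and $\alpha=2/3$.*

It is not evident that noise and switching costs should drop out. They govern behavior whenever the two qualities are close, and the decision maker must pass through such near ties again and again. One might expect them to decide which action she selects for the next long stretch.

They do not, because $\alpha<1$. A long run of $S$ choices could begin in two ways. The gap could climb directly from a near tie, or she could discover a large positive gap after a cascade of growing absences. The first route has tail exponent $1/2$ in time and the second has exponent $\alpha/2$, so the second dominates. Long stretches with either action therefore grow out of the same cascades. Behavior near a tie affects how often a cascade starts, and that frequency cancels when the two kinds of stretch are compared.

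### Robustness: Finite Dates and Mean Reversion

The next result covers fixed qualities, random walks, and the mean-reverting qualities used in experiments (Daw et al., 2006). It also allows a finite horizon, in which case $\delta=1$ is permitted.

**Theorem 2.** *Suppose that the initial qualities and noise terms are centered normal with positive variances, that the steps are normal with $\sigma_S,\sigma_I\ge0$, and that $\kappa=0$.*

*(i) Under every optimal policy, $P(D_t<0)>1/2$ at every date $t\ge2$. If the horizon is infinite, $\rho<1$, and $\sigma_S,\sigma_I>0$, then $\inf_{t\ge2}P(D_t<0)>1/2$.*

*(ii) If the actions have the same prior, step, and noise variances, then $P(D_t<0)\le3/4$ at every date, under every policy.*

*(iii) If $\delta>0$ and there are at least three periods, then every optimal policy starts with $S$ and satisfies*
$$\sum_{t\ge2}(\delta\rho)^{t-1}\Big(P(C_t=S)-\tfrac12\Big)>0 .$$

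## Theoretical Implications

### On the Possibility That Change Corrects the Asymmetry

Change does not eliminate the asymmetry in the random-walk environments of Theorem 1 or the mean-reverting environments of Theorem 2. Nor need it weaken the asymmetry. Take fixed, identically distributed normal qualities with no noise or switching cost. Every learner with $\delta>0$ tries $S$ first, and there is no bias. Any random-walk drift raises the long-run proportion favoring $I$ from $1/2$ to $p$.

Patience does limit the bias. As $\delta\to1$ we have $\gamma\to\infty$, so Theorem 1(iii) gives $p\to1/2$.

### Scope

Both theorems concern two actions, one always observed and one observed only when selected. Theorem 1 gives no rate of convergence, and its limit may be approached slowly when noise or switching costs are large relative to the steps. We evaluate (2) in closed form only in case (v). The conjecture about switching costs in a *fixed* environment is not settled here.

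## Empirical Implications

The account based on unlucky samples suggests that more precise feedback should reduce the bias. Under the assumptions of Theorem 1, even perfectly precise feedback leaves its long-run size unchanged. Varying noise and relative volatility separately would distinguish the two mechanisms.

Theorem 2(ii) puts a limit on rational explanations. In a Gaussian task with statistically identical actions, a population share above 75% cannot come from correctly specified Bayesian updating, however participants sample.

Finally, ratings and choices can point in opposite directions. With $\rho=1$, the forward-looking learners of Theorem 2(iii) give most of their discounted choices to $S$, although most of them favor $I$ at every date after the first. Gossner, Steiner, and Stewart (2021) gave conditions under which drawing attention to an item raises demand for it in a single final choice. In our repeated task, free information improves an action's reputation while removing a reason to try it.

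## Conclusion

A rational preference for accessible alternatives does not require unlucky samples or permanent abandonment. When two qualities follow random walks as in Theorem 1, the preference persists forever, and its long-run size is fixed by patience and relative volatility.

## Appendix: Belief Asymmetries Under Optimal Experimentation in a Changing Environment

We first approximate the optimal policy and analyze the Brownian cycle. We then show that behavior near ties is negligible, which yields Theorem 1. Theorem 2 is proved separately at the end. Until then, the assumptions of Theorem 1 are in force.

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the model and on fixed exponents, but not on the date or the policy. Besides standard martingale inequalities and Donsker's theorem, we use three published results.

**(F1)** If $V$ is a sum of $n$ independent copies of a mean-zero variable $\xi$ with variance $\sigma^2>0$, then $|Ef(V)-Ef(\sigma\sqrt nZ)|\le E|\xi|^3/\sigma^2$ for every 1-Lipschitz $f$ (Goldstein, 2010).

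**(F2)** For a mean-zero random walk with finite positive variance, the time $h$ needed to fall by more than $y\ge1$ satisfies $P(h>n)\le Ky/\sqrt n$ (Lawler & Limic, 2010, Theorem 5.1.7).

**(F3)** Let $M\ge0$, $Q>0$, and $\theta\in(0,1)$ satisfy $EM^\theta=1$, $E[M^\theta\log^+M]<\infty$, and $EQ^\theta<\infty$. Suppose that $\log M$, given $M>0$, is nonarithmetic. If $R\ge0$ is independent of $(M,Q)$ and has the law of $Q+MR$, then
$$\lim_{r\to\infty}r^\theta P(R>r)=\frac{E[(Q+MR)^\theta-(MR)^\theta]}{\theta\,E[M^\theta\log M]}\in(0,\infty)$$
(Goldie, 1991, Theorem 4.1, following Kesten, 1973).

### Optimal Policy of Experimentation

A *visit* is date 0 or a date at which $S$ is selected. Let $s(t)$ be the last visit at or before $t$, and put
$$n_t=t-s(t),\qquad X_t=u^S_{s(t)}-u^I_t .$$
At a visit, $X_t=\Delta_t$.

**Lemma 3.** *There are integers $\ell=\ell_N\to\infty$ with $\ell=N^{o(1)}$ such that, under any optimal policy, the following holds with probability $1-o(1/N)$. For all $t\le N$, the quantities $|\Delta_0|$, $|\xi^a_t|$, and $|D_t-X_t|$ are at most $\ell$, and*
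$$C_{t+1}=\begin{cases}S&\text{if }X_t+\gamma\sigma_S\sqrt{n_t}>\ell,\\ I&\text{if }X_t+\gamma\sigma_S\sqrt{n_t}<-\ell.\end{cases}\tag{3}$$

*Proof.* Let $\Xi$ be twice the largest of the $|u^a_0|,|\varepsilon^a_t|,|\xi^a_t|$ with $t\le N$, and let $e_t=E[\Xi\mid\mathcal F_t]$. Fix $t\le N$ and put $x=R^S_{s(t)}-R^I_t$, with the convention $R^a_0=0$. Then $|x-X_t|\le\Xi$.

Let $V=u^S_t-u^S_{s(t)}$. No observation since $s(t)$ involves the steps of $S$. Given $\mathcal F_t$, therefore, $V$ is a sum of $n_t$ independent steps. Since $\Delta_t=X_t+V$, we obtain $|D_t-x|\le e_t$ and
$$E\big[\,|\Delta_{t+j}-x-V|\ \big|\ \mathcal F_t\big]\le e_t+K\sqrt j .$$
Measure the value of a continuation relative to the payoffs of $I$. Discounted switching costs total at most $\kappa/(1-\delta)$. Hence the value of every continuation is within $K(1+e_t)$ of
$$J=E\Big[\sum_{j\ge1}\delta^{j-1}\mathbf 1\{C_{t+j}=S\}(x+V)\ \Big|\ \mathcal F_t\Big].$$

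Put $g=x+\frac{\delta}{1-\delta}E[(x+V)^+\mid\mathcal F_t]$. The date of the next visit is conditionally independent of $V$. Thus $J\le g$ for continuations that start with $S$, and $J\le\delta g^+$ for those that start with $I$.

Always selecting $I$ gives $J=0$. Selecting $S$ once, and keeping it forever exactly when $R^S_{t+1}>R^I_{t+1}$, gives $J\ge g-K(1+e_t)$. This follows from the inequality $y\mathbf 1\{y'>0\}\ge y^+-|y-y'|$. With a larger $K$, an optimal policy therefore selects $S$ if $g>K(1+e_t)$ and $I$ if $g<-K(1+e_t)$.

By (F1), $g$ is within a constant of
$$x+\tfrac{\delta}{1-\delta}E(x+\sigma_S\sqrt{n_t}Z)^+,$$
where the expectation is over $Z$. This function of $x$ has slope at least 1 and vanishes at $-\gamma\sigma_S\sqrt{n_t}$. All the assertions thus hold with $K(1+\Xi+\max_{t\le N}e_t)$ in place of $\ell$. By Doob's inequality, every moment of this variable is $O(N)$. For each $\eta>0$, it therefore exceeds $N^\eta$ with probability $o(1/N)$. Let $\eta$ decrease to zero sufficiently slowly. ∎

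### The Brownian Cycle

**Lemma 4.** *The function $\mu(\beta)=E(Y^-)^\beta$ is finite on $(0,1)$. Equation (1) has a unique root $\alpha\in(0,1)$, with $\mu<1$ on $(0,\alpha)$ and $\mu>1$ on $(\alpha,1)$. Both $P(A>r)$ and $P(B>r)$ are asymptotic to positive multiples of $r^{-\alpha/2}$, and $P(A>r)/P(B>r)\to p$.*

*Proof.* The time $\tau$ is at most the first zero of $1+\sigma_IW$, so $E\tau^{\beta/2}<\infty$ for $\beta<1$. Let $W'$ be another independent Brownian motion. Until $\tau$, the process $1+\sigma_I(W+iW')$ stays in the closed right half-plane and avoids the origin. Its $\beta$th power is a local martingale, with an integrable supremum by the Burkholder–Davis–Gundy inequality. Optional stopping gives
$$1=E[\tau^{\beta/2}]\;E(\gamma\sigma_S+i\sigma_IZ)^\beta .$$
Hence $\mu(\beta)$ is the ratio of the left side of (1) to its right side, both evaluated at $\beta$.

The function $\mu$ is convex, and $\mu(0+)=\Phi(\gamma)<1$. As $\beta\uparrow1$, the denominator of the ratio tends to $\gamma\sigma_S$ and the numerator tends to $\sigma_SE(\gamma+Z)^+>\gamma\sigma_S$. This proves the assertions about $\alpha$.

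Now apply (F3) with $\theta=\alpha/2$ to $A=\tau_1+M_1A'$ and $B=Q_1+M_1B'$, where $A'$ and $B'$ are built from the copies with $k\ge2$. The moment conditions hold because $\alpha<1$, and $M_1$ has a density on $(0,\infty)$. The ratio of the two limits is (2). ∎

**Lemma 5.** *If $\gamma=0$ and $\sigma_S=\sigma_I$, then $\alpha=2/3$ and $p=1/\sqrt3$.*

*Proof.* Take both variances equal to 1. Equation (1) becomes $\cos(\pi\alpha/2)=1/2$, so $\alpha=2/3$.

Define $\mathcal Pf(x)=E[e^{-x^2\tau/2}f(x|Y|)]$ and $f_v(x)=e^{-x\cosh v}$, where $v$ is real or equals $i\pi/4$. Put $G_v=\sum_{n\ge1}2^{-n}\mathcal P^nf_v$. The sign of $Y$ is a fair coin independent of $(\tau,|Y|)$. Also, $\mathcal P1=f_0$ and $Ee^{-x^2H/2}=e^{-x/\sqrt2}=f_{i\pi/4}(x)$. Summing over the number of absences gives
$$Ee^{-x^2A/2}=\tfrac12e^{-x}+\tfrac12G_0(x),\qquad Ee^{-x^2B/2}=G_{i\pi/4}(x).\tag{4}$$

For $b>0$ we have
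$$e^{-b|y|}=\int_{\mathbb R}\frac{b\,e^{i\omega y}}{\pi(b^2+\omega^2)}\,d\omega,\qquad Ee^{-x^2\tau/2+i\omega xY}=e^{-x\sqrt{1+\omega^2}} .$$
Set $b=\cosh v$, $\omega=\sinh u$, and $k(u)=1/(\pi\cosh u)$. Then
$$\mathcal Pf_v=\int_{\mathbb R}f_u\,\frac{\cosh u\cosh v}{\pi(\sinh^2u+\cosh^2v)}\,du=\int_{\mathbb R}f_u\,k(u-v)\,du .$$
The second equality holds because the fraction equals $\frac12[k(u-v)+k(u+v)]$ and $f_u=f_{-u}$.

It follows that $G_v=\int f_u\,w(u-v)\,du$, where $w=\sum_{n\ge1}2^{-n}k^{*n}$. This series is analytic on $|\operatorname{Im}u|<\pi/2$, since $k$ is a probability density and is bounded on every narrower strip. The Fourier transform of $k$ is $1/\cosh(\pi\omega/2)$, so that of $w$ is $1/(2\cosh(\pi\omega/2)-1)$. The standard integral
$$\int_{\mathbb R}e^{i\omega u}\frac{\sinh au}{\sinh bu}\,du=\frac{(\pi/b)\sin(\pi a/b)}{\cosh(\pi\omega/b)+\cos(\pi a/b)}\qquad(0<a<b)$$
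then identifies
$$w(u)=\frac2{\pi\sqrt3}\,\frac{\sinh(4u/3)}{\sinh2u}.$$

Let $\phi$ be 0 or $\pi/4$. Since $G_{i\phi}$ is real and $G_{i\phi}(0)=1$,
$$1-G_{i\phi}(x)=\int_{\mathbb R}(1-e^{-x\cosh u})\operatorname{Re}w(u-i\phi)\,du .$$
As $|u|\to\infty$, $\operatorname{Re}w(u-i\phi)\sim\frac2{\pi\sqrt3}\cos(2\phi/3)e^{-2|u|/3}$. Any bounded range of $u$ contributes $O(x)$. Hence $1-G_{i\phi}(x)\sim c\cos(2\phi/3)x^{2/3}$ as $x\downarrow0$, with the same $c$ for both angles. The power tails in Lemma 4 and (4) now give
$$p=\lim_{x\downarrow0}\frac{1-Ee^{-x^2A/2}}{1-Ee^{-x^2B/2}}=\frac{1/2}{\cos(\pi/6)}=\frac1{\sqrt3}.\qquad∎$$

### Behavior Near Ties Is Negligible

**Notation.** Put $L=\ell^2$. Let $\mathcal G_t$ be generated by all variables up to date $t$, observed or not, and the private randomization. A *schedule* is a sequence of choices, started from $|\Delta_0|\le L$, in which $C_{t+1}$ is $\mathcal G_t$-measurable and (3) holds for every $t\ge0$. We allow $\gamma$ in (3) to be replaced by numbers $\gamma_N\ge0$ tending to $\gamma$. The estimates below hold for large $N$, uniformly over schedules.

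A visit with $\Delta_t>L$ is immediately followed by another visit. Call the remaining visits *stops*, and list them as $0=T_0<T_1<\cdots$. A stop is a *tie* if $|\Delta_{T_k}|\le L$ and a *setback* if $\Delta_{T_k}<-L$. Put
$$x_k=\max(|\Delta_{T_k}|,L),\qquad \Lambda_k=\sqrt{T_{k+1}-T_k}+\max_{T_k\le t\le T_{k+1}}|\Delta_t| .$$
Let $T_k'$ be the first visit after $T_k$. Write $P_k$ and $E_k$ for conditioning on $\mathcal G_{T_k}$.

**Lemma 6.** *(a) For $0<\beta<1$, $E_k\Lambda_k^\beta\le Kx_k^\beta$.*

*(b) Uniformly over setbacks, the conditional law of $\big((T_k'-T_k)/x_k^2,\ \Delta^-_{T_{k+1}}/x_k\big)$ converges to that of $(\tau,Y^-)$ as $N\to\infty$.*

*(c) Fix $\epsilon,\eta>0$. Consider a setback with $\epsilon\sqrt N\le x_k\le\sqrt N$ and $T_k\le(1-\eta)N$. Let $r=(N-T_k)/x_k^2$, and let $O_k$ be the event that no tie occurs in $(T_k,N]$. Uniformly over these setbacks,*
$$\begin{aligned}P_k(O_k)&=P(B>r)+o(1),\\ P_k(O_k,\ C_N=I,\ X_N<-\ell)&=P(A>r)+o(1),\\ P_k(O_k,\ C_N=S,\ X_N>\ell)&=P(A\le r<B)+o(1).\end{aligned}$$

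*Proof.* (a) Let $T$ be a stopping time, and condition on $\mathcal G_T$. Let $h$ be the time that a specified one of the walks $u^I$ and $\Delta$ takes after $T$ to fall by more than $y\ge1$. By (F2), $E\min(h+1,n)\le Ky\sqrt n$. Apply Kolmogorov's inequality to $\Delta$ stopped after $\min(h+1,n)$ steps, with $n$ of order $z^2$. This gives
$$P\Big(\sqrt{h+1}+\max_{j\le h+1}|\Delta_{T+j}-\Delta_T|>z\Big)\le Ky/z .$$
The variable on the left therefore has $\beta$th moment at most $Ky^\beta$.

By (3), the next visit after $T_k$ occurs at most one period after $u^I$ has fallen by more than $2x_k$. If $\Delta_{T_k'}>L$, the next stop occurs by the time $\Delta$ has then fallen by more than $\Delta_{T_k'}$. Two applications of the moment bound prove (a).

(b) Measure time from $T_k$ in units of $x_k^2$ and qualities in units of $x_k$. Since $x_k>L\to\infty$, the rescaled increments converge to independent Brownian motions, uniformly in the history. The tolerance in (3) becomes $\ell/x_k\le1/\ell$. The rescaled next visit is thus trapped between the passage times through two curves that converge to the curve defining $\tau$.

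That curve is smooth at $\tau>0$, so Brownian motion almost surely crosses it immediately after reaching it. Both passage times therefore converge to $\tau$, jointly with the paths, and $\Delta_{T_k'}/x_k$ converges to $Y$. If $T_k'$ is not a stop, then $\Delta^-_{T_k'}=0$ and $\Delta^-_{T_{k+1}}$ is at most the size of one step. By (a), that step occurs after a rescaled time that is bounded in probability, so its rescaled size tends to zero in probability.

(c) Now $L/x_k\to0$ as well. The Brownian cycle has finitely many absences, and each ends at a nonzero gap. Repeating the argument for (b) gives joint convergence of these absences and of the paths during them. With probability tending to one, none ends in a tie.

After the last absence, $S$ is selected until $\Delta\le L$, and the rescaled end of this run converges to $B$. With probability tending to one, no step of $\Delta$ in $(T_k,N]$ exceeds $L$ in size. On that event the run ends in a tie if it ends by date $N$.

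Each endpoint in the Brownian cycle equals $\tau_1$ times an independent positive factor, and so has no atoms. The gap $X$ is strictly negative in the interior of each absence and strictly positive in the interior of the final run. The three limits follow along any sequence on which $r$ converges. They are uniform because $r\in[\eta,\epsilon^{-2}]$. ∎

Let $\nu_{\rm tie}$ and $\nu_{\rm set}$ be the expected numbers of ties and setbacks up to date $N$.

**Lemma 7.** *For every $\beta\in(\alpha,1)$,*
$$E\sum_{k:\,T_k\le N}\min(x_k,\sqrt N)^\beta\le KN^{\beta/2}.\tag{5}$$
*Moreover, $\nu_{\rm tie}+\nu_{\rm set}\le N^{\alpha/2+o(1)}$ and $\nu_{\rm set}\ge N^{\alpha/2-o(1)}$.*

*Proof.* We first bound the contribution of setbacks to (5). Since $\mu(\beta)>1$, we can choose $a\in(0,1)$ with $E\min(Y^-,1/a)^\beta>1$. Define
$$\varphi(y)=\big(\min(y^-,\sqrt N)^\beta-L^\beta\big)^+,\qquad d_k=E_k\varphi(\Delta_{T_{k+1}})-\varphi(\Delta_{T_k}).$$
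At a tie, $d_k\ge0$. At a setback with $x_k\le a\sqrt N$, Lemma 6(b) gives
$$E_k\varphi(\Delta_{T_{k+1}})\ge(1+c)x_k^\beta-L^\beta,$$
so $d_k\ge cx_k^\beta$.

At a setback with $x_k>a\sqrt N$, we have $d_k\ge-N^{\beta/2}$. Lemma 6(b) also gives $P_k(T_k'-T_k>N)\ge\frac12P(\tau>a^{-2})>0$. At most one stop up to $N$ can have $T_k'-T_k>N$. The expected number of these large setbacks is therefore bounded.

Telescoping gives $E\sum_{T_k\le N}d_k\le N^{\beta/2}$. Together, these estimates prove (5) for the sum over setbacks. In particular, $\nu_{\rm set}\le KN^{\beta/2}$ for every $\beta\in(\alpha,1)$.

Next consider a tie at $T$. By Donsker's theorem, with conditional probability at least $c$, for all $n\le3L^2$,
$$|u^S_{T+n}-u^S_T+10n/L|<L,\qquad |u^I_{T+n}-u^I_T+10(n-L^2)^+/L|<L .$$
On this event, $\Delta_{T+n}<-L$ for $L^2\le n\le3L^2$. Some visit must occur in this range. Indeed, if none occurs in the range before its last date, then $X_{T+3L^2-1}\ge7L-10/L>\ell$, which forces a visit at the last date. Each tie is thus followed by a setback within $3L^2$ periods with probability at least $c$. Each setback is counted for at most $3L^2$ ties, so
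$$\nu_{\rm tie}\le KL^2(1+\nu_{\rm set}).\tag{6}$$
This proves the upper bound on the number of stops. Ties contribute $L^\beta\nu_{\rm tie}\le N^{\alpha/2+o(1)}$ to (5), which completes the proof of (5).

For the lower bound, take $\beta\in(0,\alpha)$. Lemma 6(a), at a larger exponent, supplies uniform integrability in Lemma 6(b). Hence $E_k(\Delta^-_{T_{k+1}})^\beta$ is at most $(1-c)x_k^\beta$ at a setback. At a tie it is at most $KL^\beta$. Let $\Sigma<\infty$ be the expected sum of $x_k^\beta$ over setbacks up to $N$. Since $T_0$ is a tie,
$$\Sigma\le(1-c)\Sigma+KL^\beta\nu_{\rm tie}.$$
The intervals between stops cover $[0,N]$. Subadditivity of $y\mapsto y^{\beta/2}$ and Lemma 6(a) therefore give
$$N^{\beta/2}\le E\sum_{T_k\le N}\Lambda_k^\beta\le K(\Sigma+L^\beta\nu_{\rm tie})\le KL^\beta\nu_{\rm tie}.$$
Apply (6) and let $\beta\uparrow\alpha$. ∎

The next lemma expresses the state probabilities as a ratio of tails, an idea familiar from Lamperti (1958). Here the cycles need not be independent or identically distributed, and (5) takes the place of renewal theory.

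**Lemma 8.** *Uniformly over schedules,*
$$P(C_N=I,\ X_N<-\ell)\to p,\qquad P(C_N=S,\ X_N>\ell)\to1-p .$$

*Proof.* Fix $0<\epsilon<\zeta<\eta<1$, and take $N$ large enough that $L<\epsilon\sqrt N$. Ties divide time into cycles. The *entrance* of a cycle is its first setback with $x_k\ge\epsilon\sqrt N$, if there is one. Call an entrance *good* if $x_k\le\zeta\sqrt N$ and $T_k\le(1-\eta)N$. Whether $T_k$ is a good entrance is determined by $\mathcal G_{T_k}$.

Let $\mathcal E$ be the event that the cycle in progress at $N$ has a good entrance. We claim that $\mathcal E$ occurs whenever the following two conditions hold:

1. $|\Delta_t|>\eta\sqrt N$ for all $t\in[(1-\eta)N,N]$.
2. $\Lambda_k\le\zeta\sqrt N$ at every stop $T_k\le N$ with $x_k<\epsilon\sqrt N$.

By the first condition, the last stop up to $N$ has $\Lambda_k>\zeta\sqrt N$. By the second, it has $x_k\ge\epsilon\sqrt N$, so the current cycle has an entrance $T_j\le N$. The second condition, applied to $T_{j-1}$, gives $x_j\le\zeta\sqrt N$. The first then gives $T_j<(1-\eta)N$. This proves the claim.

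By Donsker's theorem, the probability that the first condition fails has an upper limit $\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$. Take $\alpha<\beta'<\beta<1$. By Markov's inequality, Lemma 6(a), and (5) at exponent $\beta'$, the second condition fails with probability at most
$$K(\zeta\sqrt N)^{-\beta}\,E\sum_{T_k\le N}x_k^\beta\,\mathbf 1\{x_k<\epsilon\sqrt N\}\le K\zeta^{-\beta}\epsilon^{\beta-\beta'}.$$

The event $\mathcal E$ is the disjoint union over $k$ of $\{T_k\text{ is a good entrance}\}\cap O_k$. At a good entrance, $\eta/\zeta^2\le r\le\epsilon^{-2}$. Thus $P(B>r)$ is bounded away from zero, and the errors in Lemma 6(c) are $o(1)P_k(O_k)$. Summing over $k$ gives
$$\liminf_N P(C_N=I,\ X_N<-\ell)\ \ge\ \big(1-\omega(\eta)-K\zeta^{-\beta}\epsilon^{\beta-\beta'}\big)\inf_{r\ge\eta/\zeta^2}\frac{P(A>r)}{P(B>r)} .$$
Let $\epsilon\to0$, then $\zeta\to0$, then $\eta\to0$. By Lemma 4, the right side tends to $p$. The same argument gives a lower limit of at least $1-p$ for the second event. The two events are disjoint, so both probabilities converge. ∎

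### Proof of Theorem 1

Fix an optimal policy and a date $N$, and condition on $|\Delta_0|\le L$. Follow the policy until it would first violate (3). From then on, select $S$ exactly when $X_t+\gamma\sigma_S\sqrt{n_t}>0$. This defines a schedule. By Lemma 3, the conditioning and modification change the probabilities of events up to date $N$ by $o(1/N)$.

(i) Apply Lemma 8 and the bound $|D_N-X_N|\le\ell$.

(ii) When $C_N=S$, we have $X_N=\Delta_N$. Lemma 8 therefore shows that, outside an event of vanishing probability, either $C_N=I$ and $D_N<0$, or $C_N=S$ and both $D_N$ and $\Delta_N$ are positive. The central limit theorem gives $P(\Delta_N>0)\to1/2$, and both limits follow. In particular,
$$P(C_N=I,\ \Delta_N>0)\to p-\tfrac12.\tag{7}$$

(iii) Put $b=\gamma\sigma_S+4$. With probability bounded away from zero, the following three things happen:

- $u^I_t-u^I_0$ lies between $b\sqrt N$ and $(b+1)\sqrt N$ throughout $[N/3,N]$.
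- $|u^S_t-u^S_0|<\sqrt N$ throughout $[0,2N/3]$.
- $u^S_N-u^S_0>(b+2)\sqrt N$.

On this event, (3) prevents any visit in $(\lceil N/3\rceil,N]$, and $\Delta_N>0$. By (7), $p>1/2$.

For the upper bound, use the original policy. Outside an event of vanishing probability, the event in (7) implies both $\Delta_{N-1}>2\ell$ and $X_{N-1}+\gamma\sigma_S\sqrt{n_{N-1}}\le\ell$. Hence it implies
$$V:=\Delta_{N-1}-X_{N-1}>\gamma\sigma_S\sqrt{n_{N-1}}+\ell .$$
Given $\mathcal F_{N-1}$, the choice $C_N$ is determined and $V$ is a sum of $n_{N-1}$ independent steps. The displayed inequality has conditional probability at most $1-\Phi(\gamma)+o(1)$. This follows from Chebyshev's inequality if $n_{N-1}\le\ell$ and from the central limit theorem otherwise. Thus $p-\frac12\le p(1-\Phi(\gamma))$, which is the stated bound.

For continuity, let $\gamma^{(j)}\to\gamma$, with corresponding limits $p^{(j)}$. By Lemma 8, we can choose increasing dates $N_j$ at which the exact threshold schedule for $\gamma^{(j)}$ selects $I$ with probability within $1/j$ of $p^{(j)}$. Lemma 8 with $\gamma_{N_j}=\gamma^{(j)}$ shows that these probabilities tend to $p$. Finally, $\gamma$ is continuous in $\delta$.

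(iv) Every setback is followed by a switch, and every switch from $S$ to $I$ follows a stop. The expected number of switches therefore lies between $\nu_{\rm set}-1$ and $2(\nu_{\rm tie}+\nu_{\rm set})+1$, up to $o(1)$. Apply Lemma 7.

(v) This is Lemma 5. ∎

### Proof of Theorem 2

**Two properties of optimal choice.** First, an optimal policy selects $S$ in period $t$ if $D_{t-1}>0$. Otherwise she could select $S$, ignore its observation, and continue as before, gaining $\rho D_{t-1}$.

Second, it selects $I$ if $D_{t-1}<-K_t$, for a finite constant $K_t$. To see this, suppose that $D_{t-1}<0$. Starting with $S$ gains at most
$$\rho D_{t-1}+\sum_{j\ge1}\delta^j\sqrt{\operatorname{Var}\Delta_{t+j}}$$
over always selecting $I$, where the sum runs over the remaining periods. When $\rho<1$, the constants $K_t$ are bounded.

**A Brownian representation.** For a sequence of choices $\mathbf c=(c_1,\dots,c_t)$, let $v(\mathbf c)$ be the posterior variance of $\Delta_t$. It does not depend on the observed payoffs. Put
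$$q(\mathbf c)=\rho^{-2t}\big(\operatorname{Var}\Delta_t-v(\mathbf c)\big),\qquad q_t=q(C_1,\dots,C_t),\qquad m_t=\rho^{-t}D_t .$$
The Kalman recursion shows that, given $\mathcal F_{t-1}$, the increment $m_t-m_{t-1}$ is centered normal with variance $q_t-q_{t-1}>0$. It also shows that replacing any $I$ by $S$ strictly increases $q(\mathbf c)$.

We can therefore generate the joint law of choices and estimates by setting $m_t=W(q_t)$ for a Brownian motion $W$. Each $C_t$ is drawn, using independent randomization, from its conditional law given the earlier choices and values of $m$.

(i) Fix $t\ge2$. For $j\le t$, let $\bar q_j=q(C_1,\dots,C_j,S,\dots,S)$, with $t$ entries. Then $q_t\le\bar q_j$. Let $j^*$ be the last $j\le t$ for which $W$ has a zero in $[q_{j-1},q_j]$. Let $E_j^+$ be the event that $W$ has a zero in $[q_{j-1},q_j]$ and is positive throughout $[q_j,\bar q_j]$. Define $E_j^-$ in the same way with "negative."

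A positive estimate leads to $S$, so
$$\{j^*=j,\ m_t>0\}=E_j^+,\qquad\{j^*=j,\ m_t<0\}\supseteq E_j^- ,$$
up to null sets. Reflecting $W$ at its first zero from $q_{j-1}$ onward leaves $C_1,\dots,C_j$ unchanged. Hence $P(E_j^+)=P(E_j^-)$. Summing over $j$ gives
$$P(D_t<0)-P(D_t>0)=P\big(m_t<0,\ W\text{ has a zero in }(q_t,\bar q_{j^*}]\big).\tag{8}$$

The event on the right occurs if $D_{t-1}\in[-K_t-2,-K_t-1]$ and the first zero of $W$ after $q_{t-1}$ lies strictly between
$$q(C_1,\dots,C_{t-1},I)\quad\text{and}\quad q(C_1,\dots,C_{t-1},S).$$
This has positive probability, which proves the first assertion.

Now suppose that $\rho<1$ and $\sigma_S,\sigma_I>0$. The one-step predictive variance of each quality then stays in a compact subset of $(0,\infty)$. So does the variance removed by observing either action. Since $D_{t-2}$ is bounded in $L^2$, the required range for $D_{t-1}$ has probability bounded away from zero. After rescaling space by $\rho^t$, the second requirement asks a Brownian motion, started in a fixed compact subset of $(-\infty,0)$, to first hit zero within a given interval. That interval lies in a fixed compact subset of $(0,\infty)$ and has length bounded below. Hence (8) is bounded away from zero.

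(ii) The representation holds for every policy. With identical variances, $q(S,\dots,S)=2q(I,\dots,I)$, so $q_t$ lies in a deterministic interval $[s,2s]$. By Lévy's arcsine law,
$$P(D_t>0)\ge P(W>0\text{ on }[s,2s])=\tfrac1\pi\arcsin\sqrt{1/2}=\tfrac14 .$$

(iii) Up to a term that does not depend on the policy, the objective is
$$\sum_tw_t\,E\big[(\mathbf 1\{C_t=S\}-\tfrac12)m_{t-1}\big],\qquad w_t=\delta^{t-1}\rho^t .$$
Let $U_t(y)$ be the optimal remaining value after period $t$ when $m_t=y$, suppressing its dependence on past choices. Then
$$U_t(y)=\max\big\{\tfrac12w_{t+1}y+F_t^S(y),\ -\tfrac12w_{t+1}y+F_t^I(y)\big\},$$
where $F_t^a$ is the expected continuation value after selecting $a$. It is the convolution of the corresponding $U_{t+1}$ with a centered normal density.

An observation can be ignored, so $F_t^S\ge F_t^I$. The inequality is strict if period $t+2$ exists. Indeed, the optimal continuation after $I$ selects $I$ in period $t+2$ with positive probability. On part of that event, a learner who also saw $R^S_{t+1}$ has a positive estimated gap. She gains strictly by selecting $S$ there and otherwise imitating that continuation. In particular, since $m_0=0$, the first choice is $S$.

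We claim that $U_t(y)\ge U_t(-y)$ for $y>0$. Convolution with a centered normal density $f$ preserves this property, because $f(z-y)\ge f(z+y)$ for $y,z>0$. If the claim holds at $t+1$, then
$$U_t(y)\ge\tfrac12w_{t+1}y+F_t^S(y)\ge\tfrac12w_{t+1}y+F_t^S(-y)\ge U_t(-y).$$
Backward induction proves the claim for finite horizons, and truncation extends it to the discounted infinite horizon. The last inequality is strict whenever period $t+2$ exists, and so it is strict for $t=1$.

With $s=\sqrt{q(S)}$, we have $F_0^S(d)=EU_1(d+sZ)$. This function is differentiable, and
$$(F_0^S)'(0)=s^{-1}E\big[Z\{U_1(sZ)-U_1(-sZ)\}\,\mathbf 1\{Z>0\}\big]>0 .$$
A learner who starts from $m_0=d$ can apply the given optimal policy to $m_t-d$. Hence, for every real $d$,
$$F_0^S(d)\ge F_0^S(0)+d\sum_{t\ge2}w_t\big(P(C_t=S)-\tfrac12\big).$$
The sum must therefore equal $(F_0^S)'(0)$, which is positive. ∎
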